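\documentclass[prx,superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Nc}{N_{\mathrm{c}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Example}[theorem]{Example}

\begin{document}

\title{Tight Worst-Case Bounds on the Connections of Exact Restricted Boltzmann Machines for Local Stabilizer Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

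\begin{abstract}
Every stabilizer state of $n$ qubits is a restricted Boltzmann machine (RBM) state with $O(n^2)$ connections. We determine how far this count can be lowered when the stabilizer generators are sparse or geometrically local. For generators of bounded weight it cannot be lowered: some states require $\Omega(n^2)$ connections in every exact RBM, whatever its complex parameters and its number of hidden neurons. For generators that are local in $D$ dimensions, the worst-case count for an exact representation of a basis of code states is $\Theta(n\log n)$ if $D=1$ and $\Theta(n^{2-1/D})$ if $D\ge2$, and we give an algorithm that attains it. The hard states are graph states of bounded degree written in the $X$ basis, so one layer of Hadamard gates can raise the size of an RBM from linear to quadratic. The one-dimensional lower bound persists at constant fidelity. The others persist at a sufficiently small inverse-polynomial infidelity, provided that the parameters have polynomial magnitude and polynomially many digits.
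\end{abstract}
\maketitle

\section{Introduction}

The restricted Boltzmann machine (RBM) was proposed as a many-body wave function by Carleo and Troyer~\cite{Carleo}. The cost of storing an RBM, of evaluating an amplitude and of computing a gradient is governed by its number of connections, that is, of nonzero weights. For a tensor network of fixed bond dimension on a lattice, the number of parameters is linear in the number $n$ of qubits. It is natural to ask when an RBM can be equally economical.

Stabilizer states are the main class for which exact answers are available. Linearly many connections suffice for the toric code and the cluster state~\cite{DengTop}, and for graph states of bounded degree~\cite{GaoDuan}. The same is true of groups with sparse generators of pure $X$ type and pure $Z$ type~\cite{Jia}. The authors of Ref.~\cite{Jia} point out that their local method can break down when generators mix $X$ and $Z$. Zhang, Jia, Wu and Guo~\cite{Zhang} then treated all stabilizer groups by Gaussian elimination, and Lu, Gao and Duan~\cite{Lu} gave an independent construction. Pei and Clark~\cite{Pei} reduced the number of hidden neurons from $O(n^2)$ to $n-1$, using neurons of extensive connectivity.

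All of these general constructions use order $n^2$ connections in the worst case. Elimination turns a sparse check matrix into a dense one, and one may suspect that this loss is an artifact of the method. The known obstructions do not decide the matter. The Schmidt rank across a cut~\cite{DengEnt,Chen} certifies at most $n/2$ hidden neurons. The rank-one condition of Ref.~\cite{Zheng} concerns translation-invariant, finite-range RBMs in one dimension. The superpolynomial bound of Ref.~\cite{GaoDuan} is conditional and concerns a non-stabilizer state, and that of Ref.~\cite{Martens} concerns real weights of bounded size. We know of no earlier superlinear lower bound on the connections of a complex RBM for a stabilizer state with sparse generators.

Here we find the worst-case number of connections, up to a constant factor, in every spatial dimension. For sparse generators without geometry, the quadratic count of Ref.~\cite{Zhang} is optimal. On a $D$-dimensional lattice it can be improved to $n^{2-1/D}$, or to $n\log n$ on a chain, and no further. These statements concern exact representations in the computational basis and place no restriction on the complex parameters. We also prove versions for approximate representations, which for $D\ge2$ and for sparse generators assume parameters of polynomial size. Along the way we obtain the exact minimum for a large class of Calderbank--Shor--Steane (CSS) states, and we show that finding a sparsest RBM is NP-hard.

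Several of our tools are borrowed. The algorithm follows the pattern of nested dissection~\cite{George}, which has been applied to Clifford simulation in Ref.~\cite{Gosset}. The hard instances on lattices use classical codes obtained by subdividing a good sparse code, as in Refs.~\cite{Baspin,Lin}. The one-dimensional bound uses a sum over scales from the theory of superconcentrators~\cite{Dolev}.

Section~\ref{sec:pre} fixes the notation and states the problem and its solution. Section~\ref{sec:quad} contains two lemmas on stabilizer wave functions, from which Section~\ref{sec:upper} derives the algorithm. Sections~\ref{sec:exact} and~\ref{sec:approx} prove the lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Preliminary Notions}
\label{sec:pre}

An RBM with $n$ visible and $m$ hidden neurons has the unnormalized wave function
\begin{equation}
\psi(v)=e^{\sum_k a_kv_k}\prod_{j=1}^m\bigl(1+e^{\theta_j(v)}\bigr),\qquad
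\theta_j(v)=b_j+\sum_k W_{kj}v_k,\qquad v\in\{0,1\}^n,
\end{equation}
with complex parameters. The \emph{neighbors} of hidden neuron $j$ are the qubits $k$ with $W_{kj}\ne0$, and its \emph{degree} is their number. The number of \emph{connections} $\Nc$ is the sum of the degrees. The RBM represents a normalized state $|\Psi\rangle$ \emph{exactly} if $\psi$ is a nonzero multiple of $\Psi(v)=\langle v|\Psi\rangle$.

We use two measures of approximation. One is the fidelity $|\langle\Psi|\psi\rangle|^2/\|\psi\|^2$. The other is the divergence $\KL(P\|Q)=\sum_vP(v)\ln[P(v)/Q(v)]$ between the Born distributions $P=|\Psi|^2$ and $Q=|\psi|^2/\|\psi\|^2$. For a positive integer $B$, an RBM has \emph{parameters of size $B$} if the real and imaginary parts of all its parameters are multiples of $2^{-B}$ of absolute value at most $B$.

Let $|\Psi\rangle$ be a stabilizer state with stabilizer group $\mathbf S$. Its \emph{$Z$-code} is
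\begin{equation}
\cZ=\{y\in\F^n:\ Z^y\in\mathbf S\ \text{or}\ -Z^y\in\mathbf S\},\qquad Z^y=Z^{y_1}\otimes\cdots\otimes Z^{y_n}.
\end{equation}
We write $r=\dim\cZ$, and $d$ for the least weight of a nonzero element of $\cZ$. Thus $r$ is the number of $Z$-type generators in the standard form used in Ref.~\cite{Zhang}. The distribution $P$ is uniform on an affine space $K=v_0+\cZ^\perp$. By linear duality, for every string $v$ and every set $J$ of qubits,
\begin{equation}\label{eq:extend}
v\text{ agrees on $J$ with a point of }K\iff y\cdot v=y\cdot v_0\ \text{ for all $y\in\cZ$ supported in $J$}.
\end{equation}

Call a set of qubits \emph{faithful} if no nonzero $y\in\cZ$ vanishes on it. Every faithful set contains a faithful set of size $r$, and every set that omits fewer than $d$ qubits is faithful. Hence there are three disjoint faithful sets whenever $d>2r$.

A family of stabilizer codes is \emph{sparse} if each generator acts on $O(1)$ qubits and each qubit belongs to $O(1)$ generators. It is \emph{local in $D$ dimensions} if the qubits occupy the sites of $\{1,\dots,L\}^D$, with at least one and at most $O(1)$ on each site, and each generator is supported in a box of side $O(1)$. We refer to the sparse case as $D=\infty$. Implied constants may depend on $D$ and on the constants in these definitions.

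\begin{Problem}
Given a sparse or local stabilizer code, how many connections does an RBM need in order to represent its basis code states?
\end{Problem}

The answer is expressed by the functions
\begin{equation}
\Phi_1(n)=n\log n,\qquad \Phi_D(n)=n^{2-1/D}\quad(2\le D<\infty),\qquad \Phi_\infty(n)=n^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $D\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(a)] Every stabilizer code that is local in $D$ dimensions has an orthonormal basis of code states, each represented exactly by an RBM with $O(n)$ hidden neurons and $O(\Phi_D(n))$ connections. Each RBM can be computed in polynomial time.
\item[(b)] There is an infinite family of stabilizer states, local in $D$ dimensions, for which every exact RBM has $\Omega(\Phi_D(n))$ connections. Each state is a graph state of bounded degree with a Hadamard gate applied to every qubit.
\item[(c)] For $D=1$, the bound in (b) holds for every RBM of fidelity at least $2^{-\sqrt{n/2}}$.
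\item[(d)] For $2\le D\le\infty$, the states in (b) have $r=\Theta(n^{1-1/D})$. For each fixed integer $\kappa\ge1$, the bound in (b) holds for every RBM with parameters of size $n^\kappa$ that has either $\KL(P\|Q)\le\frac12r\ln2$ or fidelity at least $1-n^{-\kappa-3}$. The implied constant depends on $\kappa$.
\end{enumerate}
\end{theorem}

The divergence condition in (d) is weak. The uniform distribution, which needs no connections, already has divergence $r\ln2$.

\section{Quadratic Form of Stabilizer States}
\label{sec:quad}

Call $f:\F^t\to\mathbb C$ \emph{quadratic} if
\begin{equation}\label{eq:quad}
f(x)=c\,\mathbf 1_A(x)\,\ii^{q(x)},\qquad q(x)=\sum_k\alpha_kx_k+2\sum_{l<k}\beta_{lk}x_lx_k ,
\end{equation}
where $c\in\mathbb C$, $A$ is an affine subspace, the coefficients are integers, and bits are read as the integers $0$ and $1$. The wave function of a stabilizer state is quadratic~\cite{Dehaene}. Products of quadratic functions are quadratic. So is the composition of a quadratic function with an affine map, because $1\oplus x=1-x$ and
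\[
x_1\oplus\dots\oplus x_p\equiv\sum_kx_k-2\sum_{l<k}x_lx_k\pmod 4 .
\]

A \emph{parity factor} is a function $1+c(-1)^{y\cdot x}$ with $c\in\{\pm1,\pm\ii\}$. It is the contribution of one hidden neuron with bias $\log c$ and weight $\ii\pi$ on the support of $y$. A parity factor composed with an affine map is again a parity factor. The next lemma is a variant of the linear neuron count of Ref.~\cite{Pei} that uses only such factors.

\begin{lemma}\label{lem:parity}
A nonzero quadratic function of $t$ bits is a constant times a product of at most $5t$ parity factors.
\end{lemma}

\begin{proof}
The indicator $\mathbf 1_A$ takes at most $t$ factors with $c=\pm1$. For a linear form $\ell$ with values in $\{0,1\}$, we have $1\mp\ii(-1)^\ell=(1\mp\ii)\,\ii^{\pm\ell}$, so $\ii^{\pm\ell}$ takes one factor. Put $\ell_k=\sum_{l<k}\beta_{lk}x_l \bmod 2$. Since $2x_k\ell_k=x_k+\ell_k-(x_k\oplus\ell_k)$,
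\[
\ii^{q(x)}=\prod_{k=1}^t \ii^{(\alpha_k+1)x_k}\;\ii^{\ell_k}\;\ii^{-(x_k\oplus\ell_k)} .
\]
Each $k$ takes at most $2+1+1$ factors.
\end{proof}

The second lemma compresses a block of variables to as many parities as it has bits of entanglement. It is a wave-function form of the familiar bipartite structure of stabilizer states~\cite{Fattal}.

\begin{lemma}\label{lem:split}
Let $f(x,z)$ be a nonzero quadratic function, viewed as a matrix with rows $x$ and columns $z$. Its rank is $2^e$ for an integer $e$. There are affine maps $\lambda$ into $\F^e$ and $\sigma$ out of $\F^e$, and a quadratic function $g$, such that
\begin{equation}\label{eq:split}
f(x,z)=g(x)\,f\bigl(\sigma(\lambda(x)),z\bigr)\qquad\text{for all }x,z .
\end{equation}
They can be computed in polynomial time from the data in Eq.~\eqref{eq:quad}.
\end{lemma}

\begin{proof}
After a translation of $(x,z)$, the support $A$ of $f$ is a linear space. There is a symmetric $\F$-bilinear form $\beta$ with $q(w\oplus w')\equiv q(w)+q(w')+2\beta(w,w')\pmod4$. Let $A'$ be the projection of $A$ to the $x$ variables, and put
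\[
A_0=\{z:(0,z)\in A\},\qquad
U=\bigl\{u:\ (u,0)\in A,\ \ \beta\bigl((u,0),(0,z)\bigr)=0\text{ for all }z\in A_0\bigr\}.
\]
The nonzero rows are those with $x\in A'$, and each is supported on a coset of $A_0$.

Compare rows $x$ and $x\oplus u$, where $x,u\in A'$. If $(u,0)\notin A$, their supports are disjoint. Otherwise their supports coincide, and their ratio there is a constant times $(-1)^{\beta((u,0),(0,z))}$. So the two rows are proportional if $u\in U$ and orthogonal if $u\notin U$. The rank is therefore $|A'/U|=2^e$.

Choose a linear map $\lambda$ whose restriction to $A'$ maps onto $\F^e$ with kernel $U$, and a linear right inverse $\sigma:\F^e\to A'$. Choose also a linear map $\tau$ with $(x,\tau x)\in A$ for $x\in A'$. For $x\in A'$, rows $x$ and $\sigma\lambda x$ are proportional, and their ratio can be read in column $\tau x$. Thus Eq.~\eqref{eq:split} holds with the quadratic function
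\[
g(x)=\mathbf 1_{A'}(x)\,\ii^{\,q(x,\tau x)-q(\sigma\lambda x,\tau x)} .
\]
Undoing the translation makes $\lambda$ and $\sigma$ affine. Every step is linear algebra over $\F$ or a substitution into $q$.
\end{proof}

\section{RBM Representation for a Local Stabilizer Code}
\label{sec:upper}

We eliminate variables region by region, so that each hidden neuron stays inside the region in which it was created.

Fix a rooted tree of sets of qubits. The root is the set of all qubits, the children of a node partition it, and the leaves are single qubits. Let $2^{S(\Omega)}$ be the Schmidt rank of $|\Psi\rangle$ between $\Omega$ and its complement. For an internal node $\Omega$, let $t_\Omega$ be the sum of $S(\Omega')$ over its children $\Omega'$, where a leaf counts as $1$.

\begin{algorithm}[ht]
\caption{An RBM for a stabilizer state along a tree of regions}
\label{alg}
\begin{algorithmic}[1]
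\Require A stabilizer state $\Psi$ in the form \eqref{eq:quad}, and a tree of regions.
\Ensure An exact RBM for $\Psi$.
\State Set $f\gets\Psi$, and give each leaf $\{k\}$ the label $\xi_{\{k\}}=v_k$.
\For{each internal node $\Omega$, children before parents}
\State Let $x$ be the labels of the children of $\Omega$, and $z$ the other arguments of $f$.
\State Apply Lemma~\ref{lem:split} to $f(x,z)$ to obtain $g$, $\lambda$ and $\sigma$.
\State Write $g(x)$ as a product of parity factors by Lemma~\ref{lem:parity}.
\State Express $x$ through $(v_k)_{k\in\Omega}$, and create one hidden neuron for each factor.
\State Give $\Omega$ the label $\xi_\Omega=\lambda(x)$, and replace $f$ by $(\xi_\Omega,z)\mapsto f(\sigma(\xi_\Omega),z)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:tree}
Algorithm~\ref{alg} represents $|\Psi\rangle$ exactly, with at most $5\sum_\Omega t_\Omega$ hidden neurons and at most $5\sum_\Omega t_\Omega|\Omega|$ connections. Both sums run over the internal nodes.
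\end{proposition}

\begin{proof}
At each stage, the labeled nodes whose parents are not yet labeled partition the qubits into sets $\Omega_1,\dots,\Omega_p$. Each label $\xi_a$ is an affine function of the bits in $\Omega_a$. By induction and Eq.~\eqref{eq:split}, $\Psi(v)$ is proportional to $f(\xi_1,\dots,\xi_p)$ times the factors created so far, and
\[
f(\xi_1,\dots,\xi_p)=\Psi(\sigma_1\xi_1,\dots,\sigma_p\xi_p)
\]
for some affine maps $\sigma_a$ into $\F^{\Omega_a}$. In particular, $f$ is nonzero and quadratic.

When $\Omega$ is processed, the matrix $f(x,z)$ is obtained by selecting rows and columns from the matrix of $\Psi$ across $\Omega$. Its rank is at most $2^{S(\Omega)}$, so $\xi_\Omega$ has at most $S(\Omega)$ bits. The same bound for the children shows that $x$ has at most $t_\Omega$ bits. This step therefore creates at most $5t_\Omega$ neurons, all with neighbors inside $\Omega$. At the root $S=0$, and the remaining $f$ is a constant.
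\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose an independent subset $T_1,T_2,\dots$ of the given generators that generates the group, and let $\Pi=\prod_k(1+T_k)/2$. The nonzero vectors $\Pi|v\rangle$ are stabilizer states up to normalization, and they span the code. If two of them have a nonzero inner product $\langle v'|\Pi|v\rangle$, then some stabilizer maps $|v\rangle$ to a multiple of $|v'\rangle$, and the two are proportional. They therefore provide an orthonormal basis. For $D=\infty$, Lemma~\ref{lem:parity} finishes the proof.

Let $D$ be finite. A factor $(1+T_k)/2$ supported on one side of a cut does not increase the Schmidt rank, and any other factor at most doubles it. A box of side $O(1)$ supports $O(1)$ independent generators. Hence $\Pi|v\rangle$ has $S(\Omega)=O(h^{D-1})$ for every box $\Omega$ with sides at most $h$.

Use the tree of dyadic boxes of sides $h=1,2,4,\dots,2^{\lceil\log_2L\rceil}$, intersected with the lattice, with the qubits as leaves. There are $O(n/h^D)$ boxes of side $h$, and each has $t_\Omega=O(h^{D-1})$ and $|\Omega|=O(h^D)$. Proposition~\ref{prop:tree} gives
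\[
m=O\Bigl(n\sum_h h^{-1}\Bigr)=O(n),\qquad \Nc=O\Bigl(n\sum_h h^{D-1}\Bigr)=O(\Phi_D(n)).\qedhere
\]
\end{proof}

Locality entered only through the area law. The same bounds therefore hold for every stabilizer state that is a matrix product state or a projected entangled pair state of bounded bond dimension.

\section{Lower Bounds for Exact Representations}
\label{sec:exact}

The algorithm of Ref.~\cite{Zhang} spends one hidden neuron on each $Z$-type generator. We show that, under a mild condition, no choice of complex parameters improves on a lightest set of such generators.

\begin{theorem}\label{thm:exact}
Suppose that the $Z$-code of a stabilizer state has two disjoint faithful sets. For $w\ge1$, let $\cZ_w$ be the span of the elements of $\cZ$ of weight less than $w$. Every exact RBM for the state has at least $r-\dim\cZ_w$ hidden neurons of degree at least $w$. Consequently
\begin{equation}\label{eq:basis}
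\Nc\ \ge\ \mu(\cZ)\ \ge\ rd ,
\end{equation}
where $\mu(\cZ)$ is the least total weight of a basis of $\cZ$. If the state is also a CSS state, the minimum of $\Nc$ equals $\mu(\cZ)$.
\end{theorem}

\begin{proof}
Put $K_w=v_0+\cZ_w^\perp$, which contains $K$. Consider a neuron whose set $J$ of neighbors has $|J|<w$. Every $y\in\cZ$ supported in $J$ lies in $\cZ_w$. By Eq.~\eqref{eq:extend}, each point of $K_w$ agrees on $J$ with a point of $K$. The factor of this neuron has no zero on $K$, so it has none on $K_w$.

Let $\psi_w$ be the product of the factors of the $s$ neurons of degree at least $w$. It follows that $\psi_w$ is nonzero on $K$ and zero on $K_w\setminus K$.

Let $I_1,I_2$ be disjoint faithful sets, and let $\Sigma$ be the space of linear functionals on $\cZ$ that vanish on $\cZ_w$. By faithfulness, each $\eta\in\Sigma$ has the form $\eta(y)=y\cdot x_\eta=y\cdot x'_\eta$, with $x_\eta$ supported in $I_1$ and $x'_\eta$ in $I_2$. The point $v_0\oplus x_\eta\oplus x'_{\eta'}$ always lies in $K_w$, and it lies in $K$ exactly when $\eta=\eta'$. So the matrix
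\[
M_{\eta\eta'}=\psi_w(v_0\oplus x_\eta\oplus x'_{\eta'})
\]
is diagonal and invertible. Since $I_1$ and $I_2$ are disjoint, each $e^{\theta_j}$ is a function of $\eta$ times a function of $\eta'$. Expanding $\psi_w$ then writes $M$ as a sum of $2^s$ matrices of rank one. Hence $s\ge\dim\Sigma=r-\dim\cZ_w$.

Summing over $w\ge1$ gives $\Nc\ge\sum_w(r-\dim\cZ_w)$. Every basis of $\cZ$ has at least $r-\dim\cZ_w$ elements of weight at least $w$. A basis chosen greedily by weight has exactly that many, for every $w$. The sum therefore equals $\mu(\cZ)$.

A CSS state has $\Psi(v)\propto(-1)^{u\cdot v}\mathbf 1_K(v)$ for some $u$. Visible biases produce the sign, and one parity factor for each element of a lightest basis produces $\mathbf 1_K$.
\end{proof}

The proof applies unchanged if a hidden neuron may contribute any sum of two product functions of its neighbors. This includes the infinite-weight neurons of Ref.~\cite{Pei}.

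\begin{corollary}
Given the generators of a CSS state, it is NP-hard to find the connection graph of an exact RBM with the fewest connections.
\end{corollary}

\begin{proof}
For a nonzero binary linear code $C$, take the uniform superposition over $\cZ^\perp$, where $\cZ=\{(y,y):y\in C\}$. The two halves are faithful. An optimal RBM must have exactly $r-\dim\cZ_w$ neurons of degree at least $w$, for every $w\ge1$. Its least positive degree is thus twice the minimum distance of $C$, which is NP-hard to compute~\cite{Vardy}.
\end{proof}

\begin{Example}[Toric code]
The $2\times2$ toric code state worked out in Ref.~\cite{Zhang} has the $Z$-type generators
\[
Z_1Z_5,\qquad Z_1Z_2Z_3Z_6,\qquad Z_3Z_7,\qquad Z_1Z_3Z_4Z_8 .
\]
The sets $\{1,2,3,4\}$ and $\{5,6,7,8\}$ are faithful. The only nonzero elements of weight less than four are the two generators of weight two. So $\mu(\cZ)=12$, and the twelve connections used there are optimal among all complex RBMs.
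\end{Example}

We now construct the hard states. For a graph $G$, let $|\Psi_G\rangle$ be its graph state with a Hadamard gate applied to every qubit. Its generators are
\begin{equation}
T_k=Z_k\prod_{l\text{ adjacent to }k}X_l .
\end{equation}
The product $\prod_kT_k^{y_k}$ has $Z$ part $y$ and $X$ part $\Gamma y$, where $\Gamma$ is the adjacency matrix. Thus $\cZ=\ker\Gamma$.

Let $G$ be the Tanner graph of a parity-check matrix $H$ with independent rows, so that there is one qubit for each bit and one for each check. Then
\begin{equation}\label{eq:tanner}
\cZ=\ker H\oplus\ker H^T=\ker H\oplus\{0\}.
\end{equation}
The generators are as sparse as $H$, while $r$ and $d$ are the dimension and the distance of the classical code $\ker H$. The next three examples prove Theorem~\ref{thm:main}(b) and (c).

\begin{Example}[Sparse generators]\label{ex:sparse}
There is a constant $\delta>0$ such that, for infinitely many $N$, some parity-check matrix with bounded row and column weights defines a code of length $N$, dimension at least $N/2$ and distance at least $\delta N$~\cite{Gallager}. Add checks of the form $x_k=0$, one at a time, until the dimension is $\lfloor\delta N/3\rfloor$. Then discard dependent rows. By Eq.~\eqref{eq:tanner}, the state has $N\le n\le2N$, $r=\Theta(n)$, $d=\Theta(n)$ and $d>2r$. Theorem~\ref{thm:exact} gives $\Nc=\Omega(n^2)$.
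\end{Example}

\begin{Example}[Lattices with $2\le D<\infty$]\label{ex:lattice}
Start from the code of Example~\ref{ex:sparse}, whose Tanner graph has maximum degree $\Delta=O(1)$. Put $L=\lceil N^{1/(D-1)}\rceil$ and $\Lambda=\{1,\dots,L\}^{D-1}$. Assign distinct points of $\Lambda$ to the bits, and likewise to the checks. Split the edges of the Tanner graph into $\Delta$ matchings, and extend each matching to a permutation of $\Lambda$.

Let $\mathrm{rt}(G)$ be the number of rounds of disjoint swaps along edges needed to realize an arbitrary permutation of the vertices of $G$. A path on $L$ vertices has $\mathrm{rt}\le L$, and Cartesian products obey $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$~\cite{Alon}. So $T=2DL$ rounds suffice on $\Lambda$, where idle rounds are allowed. Regard the round number as a further coordinate. Each Tanner edge then becomes a path in $\Lambda\times\{0,\dots,T\}$ from its bit at time $0$ to its check at time $T$. Every site lies on at most $\Delta$ paths.

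Keep the original bits at time $0$, and put a new bit on each of the $T+1$ sites of every path. Use checks of weight two to equate consecutive bits of a path, and its first bit with the original one. Let each original check act on the last bits of its paths. The new code has the same dimension as the old one. Each original bit lies in some check, since the distance exceeds one, so the new distance is at least $\delta NT$.

Finally, merge the time slices in groups of $2D+1$ to fit the code into $\{1,\dots,L\}^D$. Fill each empty site with a bit that a check fixes to zero, and discard dependent checks. Place each check qubit on the site of one of its bits. The resulting state $|\Psi_G\rangle$ is local in $D$ dimensions, and
\[
n=\Theta(L^D),\qquad r=\Theta(L^{D-1}),\qquad d=\Theta(L^D),\qquad d>2r .
\]
Theorem~\ref{thm:exact} gives $\Nc=\Omega(n^{2-1/D})$.
\end{Example}

\begin{Example}[Cluster chain]\label{ex:chain}
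Let $G$ be a path on $n=2N$ vertices, with $N$ a power of two. Then $\Psi_G(v)\propto\sum_u(-1)^{u\cdot v+\sum_ku_ku_{k+1}}$. Write $x_k=v_{2k-1}$ and $z_k=v_{2k}$. Summing over the odd-numbered $u_k$ forces $u_{2l}=x_1\oplus\dots\oplus x_l$, so
\begin{equation}
\Psi_G(x,z)\propto(-1)^{\sum_{k\le l}x_kz_l}.
\end{equation}
This function has no zeros, and the bound has to come from its signs. Consider any RBM of fidelity at least $2^{-\sqrt N}$, with degrees $w_1,\dots,w_m$.

Let $t$ be a power of two with $2\sqrt N\le t\le N/2$. Cut $\{1,\dots,N\}$ into $2t$ equal intervals. Choose one index uniformly and independently from each, and call them $k_1<l_1<\dots<k_t<l_t$. Let $s$ be the number of hidden neurons that have a neighbor among the $x_{k_a}$ and also one among the $z_{l_a}$.

Fix all other visible bits. The RBM becomes a $2^t\times2^t$ matrix of rank at most $2^s$. Up to a constant and to signs of rows and columns, the target becomes $(-1)^{\sum_{a\le b}x_{k_a}z_{l_b}}$. The exponent is a nondegenerate bilinear form, so all $2^t$ singular values of this matrix are equal. The inner product of the two matrices is therefore at most $2^{(s-t)/2}$ times the product of their Frobenius norms. Summing over the fixed bits and applying the Cauchy--Schwarz inequality bounds the fidelity by $2^{s-t}$. Hence $s\ge t-\sqrt N\ge t/2$ for every choice of the indices.

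Each variable is chosen with probability at most $2t/N$, and the $x$ and $z$ choices are independent. A neuron with $w'$ neighbors among the $x_k$ and $w''$ among the $z_l$ is counted in $s$ with probability at most $w'w''(2t/N)^2\le(w'+w'')^2t^2/N^2$. Taking expectations and dividing by $t$ gives
\begin{equation}\label{eq:scale}
\sum_j\min\Bigl\{\frac1t,\ \frac{w_j^2\,t}{N^2}\Bigr\}\ \ge\ \frac12 .
\end{equation}
For $w_j>0$, the sum of the $j$th term over all powers of two $t$ is at most $4w_j/N$, as one sees by splitting at $t=N/w_j$. There are at least $\frac12\log_2N-2$ admissible values of $t$. Summing Eq.~\eqref{eq:scale} over them yields
\[
\Nc\ \ge\ \frac N{16}\,(\log_2N-4).
\]
\end{Example}

These examples encode no logical qubits, but that is inessential. Fixing visible bits never adds connections. The exact bounds therefore pass to every code state in the tensor product of $|\Psi_G\rangle$ with any other code.

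\section{Lower Bounds for Approximate Representations}
\label{sec:approx}

Theorem~\ref{thm:exact} relies on exact zeros, which an arbitrarily small change of the parameters can remove. We now show that neurons of large degree are needed even to reproduce the Born distribution roughly.

\begin{theorem}\label{thm:KL}
For every $\kappa\ge1$ there is a constant $C$ such that the following holds for large $n$. Let $|\Psi\rangle$ be a stabilizer state with $d>2r>0$ and $d\ge\sqrt n$. Suppose that an RBM has $s$ hidden neurons of degree at least $d$, and that each of these satisfies
\begin{equation}\label{eq:tame}
|\re\theta(v)|\le A,\qquad |1+e^{\theta(v)}|\ge e^{-A}\qquad\text{for all }v,\qquad\text{where }A=n^\kappa .
\end{equation}
Then $\KL(P\|Q)\ge r\ln2-Cs$. The number and the parameters of the other neurons are unrestricted.
\end{theorem}

The idea is that each neuron of large degree is sensitive to only a bounded number of the $Z$-type stabilizers. To make this precise, write $\hat f(y)=2^{-n}\sum_vf(v)(-1)^{y\cdot v}$. For a subspace $Y\subseteq\cZ$, put $K_Y=v_0+Y^\perp\supseteq K$ and
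\begin{equation}\label{eq:delta}
\Delta_Yf=\avg_Kf-\avg_{K_Y}f=\sum_{y\in\cZ\setminus Y}\hat f(y)(-1)^{y\cdot v_0}.
\end{equation}
Thus $|\Delta_Yf|\le2\max|f|$, and $\Delta_Yf=0$ if $f$ is a sum of functions of fewer than $d$ bits each.

\begin{lemma}\label{lem:neuron}
Under the hypotheses of Theorem~\ref{thm:KL}, let $g=\ln|1+e^\theta|$ for a neuron satisfying Eq.~\eqref{eq:tame}. There is a set $Y_0\subseteq\cZ$, of size bounded in terms of $\kappa$, such that $|\Delta_Yg|\le1$ for every subspace $Y$ with $Y_0\subseteq Y\subseteq\cZ$.
\end{lemma}

\begin{proof}
\emph{Step 1: plane waves.} For $\varphi\in(\mathbb R/2\pi\mathbb Z)^n$, let $\chi_\varphi(v)=e^{\ii\varphi\cdot v}$, and let $\|\varphi\|$ be the Euclidean distance from $\varphi$ to $0$ on this torus. Since $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$,
\[
|\hat\chi_\varphi(y)|=\prod_k\Bigl|\cos\frac{\varphi_k-\pi y_k}2\Bigr|\le e^{-\|\varphi-\pi y\|^2/8}.
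\]
Let $I_1,I_2,I_3$ be disjoint faithful sets, and let $p_a(y)$ be the product of the squared cosines over $k\in I_a$. The sum of $p_a$ over all strings on $I_a$ is $1$. Restriction to $I_a$ is injective on $\cZ$, so $\sum_{y\in\cZ}p_a(y)\le1$. Moreover,
\[
|\hat\chi_\varphi|^{2/3}\le(p_1p_2p_3)^{1/3}\le(p_1+p_2+p_3)/3 .
\]
Hence $\sum_{y\in\cZ}|\hat\chi_\varphi(y)|^{2/3}\le1$. With $\rho=\sqrt{192\ln A}$, it follows that
\begin{equation}\label{eq:wave}
\sum_{y\in\cZ}|\hat\chi_\varphi(y)|\le1,\qquad
\sum_{y\in\cZ:\ \|\varphi-\pi y\|>\rho}|\hat\chi_\varphi(y)|\le e^{-\rho^2/24}=A^{-8}.
\end{equation}

\emph{Step 2: expansion of the neuron.} Write $\theta=x+\ii\tau$ with $x,\tau$ real, and put $z=e^{-|x|+\ii\tau}$. Then
\[
g=\frac x2+\frac{|x|}2+\ln|1+z|,\qquad |z|\le1,\qquad |1+z|\ge e^{-2A}.
\]
Truncate the series $\ln|1+z|=-\re\sum_{k\ge1}(-z)^k/k$ at $M=\lceil e^{3A}\rceil$. By Abel summation, the error is at most $2/(M|1+z|)\le2e^{-A}$. With $\epsilon=A^{-3}$, replace $|x|/2$ by $(1-e^{-\epsilon|x|})/(2\epsilon)$, at an error of at most $\epsilon A^2/4$. Now insert the identity
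\[
\frac{e^{-c|x|}}{2c}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\ii\alpha x}}{\alpha^2+c^2}\,d\alpha\qquad(c>0),
\]
and discard $|\alpha|>M^2$, at a total error of $O(1/M)$. Uniformly in $v$, we obtain
\begin{equation}\label{eq:expand}
g=\frac x2+\frac1{2\epsilon}-\frac1{2\pi}\sum_{|k|\le M}(-1)^k\int_{-M^2}^{M^2}\frac{e^{\ii(\alpha x+k\tau)}}{\alpha^2+\max(k^2,\epsilon^2)}\,d\alpha+O(1/A).
\end{equation}

The frequencies $\omega=(\alpha,k)$ lie in the group $\mathbb R\times\mathbb Z$, which carries the product $\vol$ of Lebesgue and counting measure. Let $W\in\mathbb C^n$ be the weight vector of the neuron. Up to a constant phase, $e^{\ii(\alpha x+k\tau)}$ equals $\chi_{\varphi(\omega)}(v)$, where
\[
\varphi(\omega)=\alpha\re W+k\im W\pmod{2\pi}
\]
is a continuous group homomorphism.

Let $\mathcal B(R)=\{|\alpha|\le R,\ |k|\le R\}$, so that $\vol\mathcal B(R)\le6R^2$ for $R\ge1$. Call the numbers $R=1,2,4,\dots,2^{\lceil2\log_2M\rceil}$ the \emph{scales}. There are $O(A)$ of them. The reciprocal of the denominator in Eq.~\eqref{eq:expand} is at most $A^6$ on $\mathcal B(1)$, and at most $4/R^2$ outside $\mathcal B(R/2)$. Since $\Delta_Y$ annihilates the affine terms,
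\begin{equation}\label{eq:scales}
|\Delta_Yg|\le A^6\sum_R\frac1{R^2}\int_{\mathcal B(R)}|\Delta_Y\chi_{\varphi(\omega)}|\,d\omega+O(1/A).
\end{equation}

\emph{Step 3: choice of $Y_0$.} Say that $\omega$ \emph{resonates} with $y\in\cZ$ if $\|\varphi(\omega)-\pi y\|\le\rho$. Let $\mathcal R$ be the set of frequencies that resonate with some $y$. Call a scale $R$ \emph{heavy} if $\vol(\mathcal R\cap\mathcal B(R))\ge A^{-8}R^2$. If no scale is heavy, put $Y_0=\emptyset$. Otherwise let $R_*$ be the largest heavy scale, and let $Y_0$ consist of all $y$ that resonate with some $\omega\in\mathcal B(R_*)$.

Let $Y\supseteq Y_0$. By Eqs.~\eqref{eq:delta} and~\eqref{eq:wave}, $|\Delta_Y\chi_{\varphi(\omega)}|$ is always at most $1$. It is at most $A^{-8}$ if $\omega\notin\mathcal R$, and also if $\omega\in\mathcal B(R)$ for a heavy scale $R$. Each term of the sum in Eq.~\eqref{eq:scales} is therefore at most $7A^{-8}$, whether or not its scale is heavy. This gives $|\Delta_Yg|=O(1/A)$, which is at most $1$ for large $n$.

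\emph{Step 4: $Y_0$ is bounded.} We use a packing argument in frequency space, in the spirit of Hal\'asz~\cite{Halasz}. Assume that $Y_0\ne\emptyset$, and write $R=R_*$. The set $\mathcal E=\{2\omega:\omega\in\mathcal R\cap\mathcal B(R)\}$ lies in $\mathcal B(2R)$ and has volume at least $A^{-8}R^2$. Since $2\pi y=0$ on the torus, $\|\varphi\|\le2\rho$ on $\mathcal E$. For each $y\in Y_0$, fix a frequency $\omega_y\in\mathcal B(R)$ that resonates with $y$.

Let $l_*$ be the largest integer with $\pi\sqrt d\,2^{-l_*}>8\rho$. As $d\ge\sqrt n$ and $\rho=O(\sqrt{\log n})$, we have $l_*\ge\frac15\log_2n$ for large $n$. For $0\le l\le l_*$, we construct sets $X_l\subseteq\mathcal B(3R)$ with
\begin{equation}\label{eq:pack}
|X_l|\ge(|Y_0|/2)^l,\qquad
\|\varphi(\omega-\omega')\|\ge\pi\sqrt d\,2^{-l}-4\rho\quad\text{for distinct }\omega,\omega'\in X_l .
\end{equation}
Take $X_0=\{0\}$. Given $X_l$, choose a subset $X'$ containing at least half of its elements, all with integer coordinate of the same parity $p\in\{0,1\}$. Put
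\[
X_{l+1}=\Bigl\{\tfrac12\bigl(\omega-(0,p)\bigr)+\omega_y:\ \omega\in X',\ y\in Y_0\Bigr\}.
\]
This set lies in $\mathcal B(3R)$, because $(3R+1)/2+R\le3R$.

Let $\gamma$ be the difference of the points that come from two distinct pairs $(\omega,y)$ and $(\omega',y')$. If $\omega=\omega'$, then $\|\varphi(\gamma)\|\ge\pi\sqrt d-2\rho$, since $y$ and $y'$ differ in at least $d$ places. If $\omega\ne\omega'$, then $2\gamma=\omega-\omega'+2\omega_y-2\omega_{y'}$, and so
\[
2\|\varphi(\gamma)\|\ge\|\varphi(2\gamma)\|\ge\pi\sqrt d\,2^{-l}-8\rho .
\]
In both cases $\|\varphi(\gamma)\|\ge\pi\sqrt d\,2^{-l-1}-4\rho>0$. Distinct pairs thus give distinct points, and Eq.~\eqref{eq:pack} holds for $l+1$.

At $l=l_*$ the separation exceeds $4\rho$. The translates $\omega+\mathcal E$ with $\omega\in X_{l_*}$ are therefore disjoint, and they lie in $\mathcal B(5R)$. Comparing volumes gives $(|Y_0|/2)^{l_*}\le150A^8=150\,n^{8\kappa}$. Since $l_*\ge\frac15\log_2n$, this bounds $|Y_0|$ in terms of $\kappa$.
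\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
If the factor of a neuron of degree less than $d$ has a zero, then by Eq.~\eqref{eq:extend} it has one in $K$, and the divergence is infinite. So we may assume that $F=\ln|\psi|^2$ is finite everywhere.

Let $Y$ be the span of the sets $Y_0$ of the $s$ neurons of degree at least $d$. Then $\dim Y=O(s)$. The visible biases and the other neurons contribute nothing to $\Delta_YF$, so $|\Delta_YF|\le2s$. Jensen's inequality on $K_Y$ gives $\ln\|\psi\|^2\ge\ln|K_Y|+\avg_{K_Y}F$. Therefore
\[
\KL(P\|Q)=\ln\|\psi\|^2-\ln|K|-\avg_KF\ \ge\ (r-\dim Y)\ln2-\Delta_YF\ \ge\ r\ln2-Cs.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Let the parameters have size $B=n^\kappa$. Then $|\re\theta|$ and $|\im\theta|$ are at most $(n+1)B$, and $\im\theta$ is a multiple of $2^{-B}$. Mahler~\cite{Mahler} proved that $|\pi-p/q|>q^{-42}$ for all integers $p$ and $q\ge2$. If $k\pi$ is the odd multiple of $\pi$ nearest to $\im\theta$, then $|k|=O(nB)$ and
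\[
|\im\theta-k\pi|\ge(|k|2^B)^{-42}=e^{-O(B)} .
\]
The distance from $-1$ to the ray from $0$ through $e^{\theta}$ is then at least $e^{-O(B)}$, and so is $|1+e^\theta|$. Thus Eq.~\eqref{eq:tame} holds for large $n$, with $\kappa+2$ in place of $\kappa$.

The states of Examples~\ref{ex:sparse} and~\ref{ex:lattice} satisfy the hypotheses of Theorem~\ref{thm:KL}. If $\KL(P\|Q)\le\frac12r\ln2$, we get $s=\Omega(r)$, and hence $\Nc\ge sd=\Omega(\Phi_D(n))$.

Suppose instead that the fidelity is at least $1-\varepsilon$, where $\varepsilon=n^{-\kappa-3}$. We may assume that $\Nc\le n^2$ and delete the neurons of degree zero, so that $m\le n^2$. The estimates above give $\ln(1/Q(v))=O(n^3B)$ for all $v$. Also $\sum_v\sqrt{P(v)Q(v)}\ge1-\varepsilon$, so $\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2\le2\varepsilon$. The set where $Q<P/4$ therefore has $P$-measure at most $8\varepsilon$. It follows that
\[
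\KL(P\|Q)\le\ln4+O(\varepsilon n^3B)=O(1),
\]
and the first case applies for large $n$.
\end{proof}

The bound in (d) is attained within the same class of machines. Round the nonzero parameters of the RBM in (a) to accuracy $\eta$, with $mn\eta$ small. Each parity factor has modulus $0$, $\sqrt2$ or $2$ before rounding, and it changes by $O(n\eta)$. The amplitudes on $K$ thus acquire a relative error $O(mn\eta)$. The strings at which exactly a prescribed nonempty set of factors vanished form either the empty set or a translate of $K$. So the total weight outside $K$, relative to that on $K$, is at most of order $(1+O(n^2\eta^2))^m-1$. Hence $O(\log n)$ digits achieve any inverse-polynomial infidelity and divergence.

\section{Conclusions and Discussions}
\label{sec:end}

We have determined the worst-case number of connections in exact RBM representations of sparse and local stabilizer states. Gaussian elimination loses only a constant factor for sparse generators. On a lattice, elimination by regions does better and is itself optimal. In particular, the linear-size construction of Ref.~\cite{Jia} has no extension to general mixed generators, even on a chain.

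The hard states are simple in other descriptions. They are prepared by Clifford circuits of constant depth, and in the $X$ basis they have RBMs with $O(n)$ connections~\cite{GaoDuan}. A Hadamard gate is one further connection of weight $\ii\pi$, so they also have deep Boltzmann machines with $O(n)$ connections. Example~\ref{ex:sparse} thus gives an unconditional quadratic separation between exact restricted and deep machines, for states that are easy to simulate classically.

Three questions are not settled by our arguments.
\begin{enumerate}
\item For $D\ge2$, does the lower bound hold at constant fidelity, or for approximations whose parameters have unrestricted size? We have proved both only for $D=1$.
\item The states of Example~\ref{ex:lattice} are not translation invariant. Which exponents can occur for translation-invariant codes?
\item Our bounds refer to a fixed basis. How many connections are needed in the worst case if a separate basis may first be chosen for each qubit?
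\end{enumerate}

\end{document}
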